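# When discrete choices forget the starting point: Exact rates for a self-adaptive evolution strategy on strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A self-adaptive $(1,\lambda)$ evolution strategy (ES) that draws its mutations from a finite set can reach only countably many points from a given start. We ask whether its rate of convergence remembers that start. We consider Hart's discrete ES in any dimension, with a symmetric rational pattern of steps and sufficiently large $\lambda$. The objective is strongly convex, has a Lipschitz gradient, and is twice differentiable at its minimizer. Under an explicit arithmetic condition on the rational contraction and expansion factors, we prove that from every start the ES converges almost surely at one exact linear rate, that of the quadratic model. The reason is that the normalized Markov chain of the model, although not irreducible, has a unique stationary law. When both factors are powers of a rational $\tau>1$, this law is unique if and only if $\tau$ is not an integer. With halving and doubling in one dimension, the rate does depend on the start.

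**Keywords** Convergence rate · Evolution strategies · Self-adaptation · Stationary measures · Entropy

## 1 Introduction

Hart [11] proposed that real-coded evolutionary algorithms should mutate with discrete random variables. He analyzed a self-adaptive $(1,\lambda)$-ES that multiplies its step length by one of three rational numbers $\gamma<1<\eta$. For suitable factors and large $\lambda$, it converges almost surely on symmetric unimodal functions of one variable. Rates of convergence, and general problems in several variables, were left open.

Discrete mutation raises a question that continuous mutation does not. A run writes the distance to the optimum as a signed sum of products of $\gamma$ and $\eta$, much as one expands a number in a base. Some numbers have very atypical expansions. Are there, in the same way, starting points from which the ES is permanently faster or slower?

For continuous mutations, the known exact rates do not depend on the start. On scaling-invariant functions, the position divided by the step length is a Markov chain, and its irreducibility leads to a single rate [1, 2, 17]. Gissler [9] has recently shown that a Gaussian ES started near a nondegenerate minimum converges, with high probability, at the rate of the quadratic model. These arguments need a mutation density. With discrete choices, two starts generally have disjoint sets of reachable states, so irreducibility fails.

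We show that the answer depends on arithmetic. Take a symmetric rational pattern in any dimension, a strongly convex objective with bounded Hessian, and $\lambda$ large. With the factors $(2/3,3/2)$, or the factors $(3/4,5/4)$ of Hart's examples, every start has the same almost sure rate. In one dimension this holds for all the factors and objectives that Hart admits. It fails for the factors $(1/2,2)$. Thus rationality, which Hart assumed in order to exclude ties, has a second role: a suitable prime makes different mutation histories end at different points, and this erases the start.

Section 2 describes the ES, states the rate theorem and gives the basic estimates. Section 3 classifies the stationary laws of the normalized chain and treats integer factors.

## 2 Self-adaptive (1, λ)-ES

### 2.1 A discrete ES

Let $\mathcal D\subset\mathbf R^n$ be a finite pattern, and let $0<\gamma<1<\eta$. Fix a distribution on $\{\gamma,1,\eta\}\times\mathcal D$ that gives every pair probability at least $v>0$. Figure 1 defines Algorithm A. For $n=1$ and $\mathcal D=\{\pm1\}$ it includes the algorithm of that name in [11].

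> Given $x_0\in\mathbf R^n$, $\sigma_0>0$
> For $t=1,2,\ldots$
> &emsp;Sample $\lambda$ pairs $(d,s)$ independently
> &emsp;Let $(d_t,s_t)$ be the first of them that minimizes $f(x_{t-1}+\sigma_{t-1}ds)$
> &emsp;$\sigma_t=d_t\sigma_{t-1}$, &ensp; $x_t=x_{t-1}+\sigma_ts_t$
> End

**Fig. 1** Algorithm A

We call a step *greedy* if the selected pair is a best one among all $3|\mathcal D|$ candidates. Given the history $\mathcal F_t$, the next step fails to be greedy with probability at most $\varepsilon_\lambda=(1-v)^\lambda$. Each candidate is selected with probability at least $v^\lambda$.

**Assumption 1.** *The function $f$ is strongly convex, has a Lipschitz gradient, and is twice differentiable at its minimizer $x^*$.*

We take $x^*=0$ and $f(0)=0$, and we call $f_0(x)=\frac12x^T\nabla^2f(0)x$ the *quadratic model*. Algorithm A only compares values, so our results extend to strictly increasing transformations of $f$. These include the symmetric unimodal functions of [11], which are transformations of $x^2$.

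**Assumption 2.** *The factors $\gamma,\eta$ are rational. The pattern $\mathcal D\subset\mathbf Q^n\setminus\{0\}$ spans $\mathbf R^n$, and $\mathcal D=-\mathcal D$.*

After rescaling $\sigma_0$ we may suppose that $\mathcal D\subset\mathbf Z^n$.

Logarithms are in base 2. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They do not depend on $t$, $x_0$ or $\sigma_0$.

### 2.2 Search dynamics

The normalized position $z_t=x_t/\sigma_t$ satisfies

$$z_t=z_{t-1}/d_t+s_t .$$

The following examples use $f(x)=x^2$, $\mathcal D=\{\pm1\}$, $\gamma=1/2$, $\eta=2$ and greedy steps only.

*Example 1* If $z_0=0$, then $|z_t|$ alternates between 0 and 1. The step length is halved in every second iteration.

*Example 2* If $z_0=1/3$, then $|z_t|=1/3$ for all $t$. The step length is halved in every iteration.

One might expect the occasional non-greedy step to remove this difference. We will see in Sect. 3.4 that for these factors it does not. The next assumption describes factors for which it does. Fractions are in lowest terms.

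**Assumption 3.** *At least one of the following holds:*

1. *Some prime divides the numerator of one of $\gamma,\eta$ and does not divide the denominator of the other.*
2. *Both $\gamma$ and $\eta$ are integral powers of a rational $\tau>1$ that is not an integer.*
3. *We have $n=1$, $\mathcal D=\{\pm1\}$, $f(x)=f(-x)$ and $\gamma>1/2$.*

The third case covers the setting of [11]. We now state the main result, whose proof is given in Sect. 3.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There exists $\lambda_0$ such that for each $\lambda\ge\lambda_0$ there is a number $\chi>0$ with the following property. For every $x_0\in\mathbf R^n$ and every $\sigma_0>0$, almost surely*

$$\lim_{t\to\infty}\frac1t\log|x_t-x^*|=\lim_{t\to\infty}\frac1t\log\sigma_t=-\chi .$$

*The rate $\chi$ depends on $f$ only through $\nabla^2f(x^*)$.*

### 2.3 Drift analysis

Let $w(z)=(1+|z|)^2$. As in [11], we find a potential that decreases at greedy steps and then take $\lambda$ large.

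**Lemma 1.** *Under Assumptions 1 and 2, for all sufficiently large $\lambda$,*

$$E\,w(z_t)\le C\rho^tw(z_0)+C,\qquad E(\sigma_t/\sigma_0)\le C\rho^tw(z_0).\tag{1}$$

*Further, there exists $R$ such that the first time $T$ with $|z_T|\le R$ satisfies $E\rho^{-T}\le Cw(z_0)$.*

*Proof.* Choose any $s_0\in\mathcal D$ and set $x_{-1}=x_0-\sigma_0s_0$. Define

$$M_t=f(x_t)+\gamma f(x_{t-1}),\qquad \zeta_t=M_t/\sigma_t^2 .$$

The value $f(x)$ is comparable to $|x|^2$, and $|x_t-x_{t-1}|$ is comparable to $\sigma_t$. Hence $cw(z_t)\le\zeta_t\le Cw(z_t)$. In particular, one step multiplies $M_t$ and $\zeta_t$ by at most a constant.

The candidate $(\gamma,-s_t)$ is the point $(1-\gamma)x_t+\gamma x_{t-1}$. By strong convexity, a greedy step therefore gives

$$f(x_{t+1})\le(1-\gamma)f(x_t)+\gamma f(x_{t-1})-c\sigma_t^2 ,$$

which says that $M_{t+1}\le M_t-c\sigma_t^2$.

Let $g=\max_{s\in\mathcal D}(-\nabla f(x_t)^Ts)$, so that $g\ge c|x_t|$. Some expanding candidate has value at most $f(x_t)-\eta\sigma_tg+C\sigma_t^2$. Every non-expanding candidate has value at least $f(x_t)-\sigma_tg$. Thus there exists $R$ such that greedy steps from $|z_t|>R$ expand, and they give $\zeta_{t+1}\le\zeta_t/\eta^2$. Greedy steps from $|z_t|\le R$ give $M_{t+1}\le(1-c)M_t$ and $\zeta_{t+1}\le\zeta_t/\gamma^2$.

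For small $\theta\in(0,1]$, it follows that every greedy step reduces $U_t=M_t\zeta_t^\theta$ by a fixed factor. None of the constants so far depends on $\lambda$. When $\varepsilon_\lambda$ is small, we obtain

$$E(\zeta_{t+1}\mid\mathcal F_t)\le\rho\zeta_t+C\mathbf 1_{\{|z_t|\le R\}},\qquad E(U_{t+1}\mid\mathcal F_t)\le\rho^2U_t .$$

The first inequality gives the bound on $E\,w(z_t)$ and, by optional stopping, the bound on $T$. The second gives the bound on $\sigma_t$, because $U_t\ge c\sigma_t^2$ and $U_0\le C\sigma_0^2w(z_0)^2$. □

In one dimension we need a more precise count. Let $n_t$ be the number of non-greedy steps among the first $t$. Call a step *regular* if it is greedy and begins at $|z|\le1$. Let $N_t$ be the number of the first $t$ steps that are not regular.

**Lemma 2.** *Let $n=1$, $\mathcal D=\{\pm1\}$ and $\gamma\ge1/2$, and let $f$ rank points by $|x|$. No regular step expands, and any two consecutive regular steps include a contraction. For every sequence of choices,*

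$$N_t\le C\bigl(n_t+1+\log w(z_0)\bigr),$$

*where $C$ depends only on $\gamma$ and $\eta$.*

*Proof.* A greedy step from $|z|=r$ chooses a factor $d$ nearest to $r$, and it leads to $r'=|r/d-1|$.

If $r\le1$, then $d\in\{\gamma,1\}$ and $r'\le1$. If also $d=1$, then $r'\le(1-\gamma)/2$, so the next greedy step contracts.

If $r>1$, then either $d=\eta$, or $d=1$ and $r\le(1+\eta)/2$. In both cases $r'\le\max(1,\rho r)$.

Consider the potential $\mathbf 1_{\{r>1\}}(1+\log r)$. It stays zero at regular steps and falls by at least a constant at other greedy steps. It rises by at most a constant at any step. This gives the bound on $N_t$. □

For a prime $p$, let $|\cdot|_p$ be the $p$-adic absolute value. Thus $|p^ka/b|_p=p^{-k}$ when $p$ divides neither $a$ nor $b$. Assumption 3 is used only through the next lemma, which says that the step length also shrinks $p$-adically.

**Lemma 3.** *Under Assumptions 1–3, for all sufficiently large $\lambda$ there are a prime $p$ and $\alpha>0$ such that $\min(|\gamma|_p,|\eta|_p)<1$ and, for every $r$,*

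$$E\,|\sigma_t/\sigma_0|_p^\alpha\le C_r\rho^t\quad\text{whenever }|z_0|\le r .$$

*Proof.* *Case 1:* For the given prime, all three factors have $|d|_p\le1$, and one has $|d|_p\le1/2$. Hence $E(|d_{t+1}|_p\mid\mathcal F_t)\le1-v^\lambda/2$.

*Case 2:* Let $p$ divide the denominator of $\tau$, and define $\alpha>0$ by $|\tau|_p^\alpha=\tau$. Then $|\sigma_t/\sigma_0|_p^\alpha=\sigma_t/\sigma_0$, and (1) applies.

*Case 3:* Since $1/2<\gamma<1$, the numerator of $\gamma$ has a prime factor $p$. By Lemma 2, the first $t$ steps include at most $N_t$ expansions and at least $\lfloor t/2\rfloor-N_t$ contractions. Hence $|\sigma_t/\sigma_0|_p\le C_r2^{-t/2}K^{n_t}$, with $K>1$ independent of $\lambda$. Finally, $EK^{n_t}\le(1+K\varepsilon_\lambda)^t$. □

The model $f_0$ also satisfies our assumptions. Until Sect. 3.4 we suppose that Assumptions 1–3 hold and that $\lambda\ge\lambda_0$, where $\lambda_0$ is large enough for Lemmas 1 and 3 to apply to both $f$ and $f_0$.

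### 2.4 Analysis of the displacement

Let $y_t=(x_t-x_0)/\sigma_0\in\mathbf Q^n$. Selection steers $y_t$ towards the real target $-z_0$. We now show that it cannot steer $y_t$ to a prescribed rational value, because a $p$-adic error has a fixed chance of never being repaired. The same role of the primes is known for random walks on the rational affine group [7].

**Proposition 1.** *There is an integer $Q$ such that, for every affine hyperplane $\Pi\subset\mathbf R^n$ and every $t\ge1$, each of the events*

$$\{\operatorname{dist}(y_t,\Pi)\le2^{-Qt}\}\quad\text{and}\quad\{\operatorname{dist}(z_t,\Pi)\le2^{-Qt}\}$$

*has probability at most $Cw(z_0)2^{-ct}$.*

*Proof.* We first bound $P(\ell(y_t)=b)$, where $\ell\ne0$ is a rational linear form and $b\in\mathbf Q$. Scale them so that $\max_{s\in\mathcal D}|\ell(s)|_p=1$. The numbers $u_t=(\ell(y_t)-b)\sigma_0/\sigma_t$ satisfy $u_t=u_{t-1}/d_t+\ell(s_t)$. By the ultrametric inequality,

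$$\max(1,|u_t|_p)=\max(1,|u_{t-1}/d_t|_p).\tag{2}$$

Enlarge $R$ so that steps with $d=1$ can bring any $z$ into the ball $|z|\le R$. By Lemma 3 there exists $A>1$ such that, from any state in this ball, $\sup_t|\sigma_t/\sigma_0|_p<A$ with probability at least $1/2$.

From a state in the ball, consider the following choices.

1. If $|u|_p<1$, take one step with $d=1$ and $|\ell(s)|_p=1$.
2. Take $\lceil\log A\rceil$ steps with $|d|_p<1$.
3. Return to the ball by steps with $d=1$.

This takes at most $l$ steps, for a constant $l$, and it ends with $|u|_p\ge A$. Let $S$ be the first time $t\ge l$ at which $|u_t|_p\le1$. By (2) and the choice of $A$,

$$P(S=\infty)\ge\delta:=v^{\lambda l}/2 .$$

If $S=t>l$, then (2) forces $|\sigma_t/\sigma_l|_p>1$. Since $z_l$ is bounded, Lemma 3 gives $P(S=t)\le C\rho^t$.

Let $S'$ be the first time at or after $S$ at which the state is in the ball. On $\{S=t\}$ we have $w(z_t)\le C^t$. By Lemma 1 and Jensen's inequality, $E(\rho^{-\theta S'};S<\infty)\le C$ for some small $\theta>0$. Hölder's inequality then provides $a\in(1,1/\rho)$ with

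$$E(a^{S'};S<\infty)\le1-\delta/2 .$$

These bounds are uniform in $\ell$, in $u_0$ and in the state within the ball.

For an arbitrary start, let $S_0$ be the first visit to the ball. Let $S_{i+1}$ be the time $S'$ for the process restarted at $S_i$. Then

$$E(a^{S_i};S_i<\infty)\le Cw(z_0)(1-\delta/2)^i .$$

If $u_t=0$, some finite $S_i$ exceeds $t-l$. Summing over $i$ gives

$$P(\ell(y_t)=b)\le Cw(z_0)a^{-t}.\tag{3}$$

We pass to real hyperplanes by Davenport's simplex argument. For a fixed integer $q$, the possible values of $y_t$ lie in $q^{-t}\mathbf Z^n$ and have norm at most $C^t$. Any $n+1$ affinely independent values span a simplex of volume at least $q^{-nt}/n!$. The points of norm at most $C^t$ within $2^{-Qt}$ of $\Pi$ form a convex set of volume at most $2^{1-Qt}(2C^t)^{n-1}$. For large $Q$, the values in this set therefore lie in one rational hyperplane, and (3) applies.

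Finally, $z_t=(z_0+y_t)\sigma_0/\sigma_t$. The ratio $\sigma_t/\sigma_0$ takes at most $(t+1)^2$ values, none above $\eta^t$. A union bound proves the claim for $z_t$, after we increase $Q$ and decrease $c$. □

## 3 The normalized chain

On the model $f_0$, the process $z_t$ is a Markov chain, which we call the *model chain*. If $ds\ne d's'$, then $f_0(z+ds)-f_0(z+d's')$ is a nonconstant affine function of $z$. Let $B$ be the union of the finitely many hyperplanes on which these functions vanish. Their signs divide $\mathbf R^n$ into convex *faces*. On each face the ranking of the candidates is constant, and so are the selection probabilities $p_{d,s}(z)$.

The model chain is thus a random affine map, with position-dependent probabilities, that expands on average. Invariant densities of such maps have been studied extensively in one dimension [8, 10, 15]. An invariant density describes almost every start, but it does not exclude singular stationary laws. We need a classification of all stationary laws, of the kind known for random toral automorphisms [3, 4].

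**Theorem 2.** *Under Assumptions 1–3 and for $\lambda\ge\lambda_0$, the model chain has exactly one stationary law. This law is equivalent to Lebesgue measure on $\mathbf R^n$.*

We first deduce Theorem 1. The proof of Theorem 2 is completed in Sect. 3.3.

### 3.1 Analysis of limit points

The next lemma adapts an argument of Breiman [5]. It concerns the run on $f$, for which $z_t$ need not be a Markov chain. Let $\nu_T=\frac1T\sum_{t<T}\delta_{z_t}$.

**Lemma 4.** *From every start, the following hold almost surely:*

1. *The measures $\nu_T$ are tight, and their limit points give no mass to $B$.*
2. *The times at which $f$ and $f_0$ rank the candidates differently have density zero.*
3. *Every limit point of $\nu_T$ is stationary for the model chain.*

*Proof.* If $\xi_t$ is adapted and bounded in $L^2$, the strong law for martingales gives, for each fixed $l$,

$$\frac1T\sum_{t<T}\bigl(\xi_{t+l}-E(\xi_{t+l}\mid\mathcal F_t)\bigr)\to0\quad\text{a.s.}\tag{4}$$

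Take $\xi_t=1+|z_t|$. By (1), some $l$ satisfies $E(\xi_{t+l}\mid\mathcal F_t)\le\xi_t/2+C$. Hence $\limsup_T\int(1+|z|)\,d\nu_T\le C$.

A probability is at most its square root, so Proposition 1 gives

$$P\bigl(\operatorname{dist}(z_{t+l},B)\le2^{-Ql}\mid\mathcal F_t\bigr)\le C(1+|z_t|)2^{-cl/2}.$$

By (4), the times at which $\operatorname{dist}(z_t,B)\le2^{-Ql}$ have upper density at most $C2^{-cl/2}$. This proves the first claim.

By (1), $\sigma_t\to0$ almost surely. Also $\sigma^{-2}f(\sigma z)\to f_0(z)$ uniformly on bounded sets as $\sigma\to0$. The two rankings therefore eventually agree whenever $z_t$ lies in a given compact set disjoint from $B$. The second claim now follows from the first.

Apply (4) with $l=1$ to $\phi(z_t)$, for $\phi$ in a countable family of bounded continuous functions that determines measures. Together with the second claim, this gives

$$\int\Bigl(\phi(z)-\sum_{d,s}p_{d,s}(z)\phi(z/d+s)\Bigr)d\nu_T\to0 .$$

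The integrand is bounded and continuous off $B$, so the third claim follows. □

*Proof.* **[Theorem 1]** By Lemma 4 and Theorem 2, $\nu_T$ converges almost surely to the stationary law $\nu$. Apply (4) to $\log d_t$, and use the first two parts of Lemma 4. We find that $t^{-1}\log\sigma_t\to-\chi$, where

$$\chi=-\int\sum_{d,s}p_{d,s}(z)\log d\;d\nu(z).\tag{5}$$

This number is determined by the model chain, and it is positive by (1).

It remains to show that $t^{-1}\log|z_t|\to0$. By (1), $\sum_tP(|z_t|>t)<\infty$. Now apply Proposition 1 to the last $l=\lfloor\sqrt t\rfloor$ steps, with a hyperplane through the origin. It shows that $\sum_tP(|z_t|\le2^{-Ql})<\infty$. The Borel–Cantelli lemma completes the proof. □

### 3.2 Entropy analysis

We write $\|\cdot\|$ for total variation distance, normalized to lie in $[0,1]$. The translate of a measure $\mu$ by $u$ is denoted $\mu^u$.

**Definition 1.** *A law $\mu$ is $\delta$-flat at scale $r$ along a unit vector $e$ if $X\sim\mu$ can be coupled with a vector $X'$ so that*

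1. *the law of $X'$ is a mixture of uniform laws on segments parallel to $e$ of length at least $r$, and*
2. *$P(|X-X'|>\delta r)\le\delta$.*

For $X\in\mathbf R^m$ and $j\ge0$, let $[X]_j=\lfloor2^jX\rfloor$ label the dyadic cube of level $j$ that contains $X$. Let $H$ denote Shannon entropy, and let $\omega$ be independent and uniform on $[0,1)^m$. Following [6, 18], define

$$H_j(X)=H([X+\omega]_j\mid\omega),\qquad H_{i,j}=H_j-H_i\quad(i\le j).$$

The quantity $H_j$ is translation invariant and differs from $H([X]_j)$ by at most $m$. The difference $H_{i,j}$ is a conditional entropy. It lies in $[0,m(j-i)]$ and is concave in the law of $X$. Consequently, adding an independent vector to $X$ cannot decrease $H_{i,j}$.

The next lemma describes near equality. It is a form of Hochman's inverse theorem [12, 13]. We prove the version that we need directly, using a decomposition into two-point laws, a device due to Varjú [18].

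**Lemma 5.** *Given $m$ and $c_0>0$, there exists $\kappa>0$ such that for every $\delta>0$ there are $\varepsilon>0$ and $N_0$ with the following property. Let $I$ be a discrete random variable, and let $X,Y\in\mathbf R^m$ be bounded and independent given $I$. Suppose that $k\ge0$, $N\ge N_0$ and*

$$H_{k,k+N}(Y\mid I)\ge c_0N,\qquad H_{k,k+N}(X+Y\mid I)\le H_{k,k+N}(X\mid I)+\varepsilon N .$$

*Choose $j$ uniformly from $\{k+1,\ldots,k+N\}$, independently of $I$. With probability at least $\kappa$, the law $\mu_I$ of $X$ given $I$ is $\delta$-flat at scale $2^{-j}$ along some unit vector.*

*Proof.* For now let $j$ be uniform on $\{k,\ldots,k+N-1\}$. Let $Y'$ be a conditionally independent copy of $Y$, given $I$, $j$, $\omega$ and $[Y+\omega]_j$. Put $u=Y'-Y$, so that $|u|_\infty<2^{-j}$.

By the first hypothesis and Fano's inequality, $[Y+\omega]_{j+1}\ne[Y'+\omega]_{j+1}$ with probability at least some $c_1=c_1(c_0,m)>0$. The point $Y+\omega$ lies within $b2^{-j}$ of the boundary of its cube of level $j+1$ with probability at most $4mb$. Taking $b=c_1/(8m)$ and $\kappa=c_1/6$, we get

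$$P(|u|\ge b2^{-j})\ge3\kappa.\tag{6}$$

Let $U_i$ be the uniform law on $[0,2^{-i})^m$, and define

$$J_i=H_i\bigl(\tfrac12\mu_I+\tfrac12\mu_I^u\bigr)-H_i(\mu_I),\qquad \Delta_i=\|\mu_I*U_i-\mu_I^u*U_i\| .$$

Discretize $\mu_I$ and $\mu_I^u$ on a randomly shifted grid of level $i$. Then $J_i$ is their mean Jensen–Shannon divergence, and $\Delta_i$ is their mean total variation distance. Hence

$$\tfrac12\Delta_i^2\le J_i\le\Delta_i\le m2^i|u|_\infty .$$

The gains $g_i=H_{i,i+1}(X+Y\mid I)-H_{i,i+1}(X\mid I)$ are nonnegative. Their sum over $k\le i<k+N$ is at most $\varepsilon N$. Given $I$ and $j$, the law of $Y$ is a mixture of the laws $\frac12(\delta_Y+\delta_{Y'})$. For $j\ge k+l$, concavity and translation invariance therefore give

$$\sum_{i=j-l}^{j-1}g_i\ge E(J_j-J_{j-l}\mid j).$$

Averaging over $j$, we obtain

$$E(\Delta_j^2;\ j\ge k+l)\le2l\varepsilon+2m2^{-l}.\tag{7}$$

Choose a positive integer $A$ with $2\sqrt m\,2^{-A}\le\delta$, and let $K=\lceil2^A/b\rceil$. Take $l>A$ large, then $\varepsilon$ small, and then $N_0\ge l/\kappa$. By (6) and (7), with probability at least $\kappa$ we have

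$$j\ge k+l,\qquad|u|\ge b2^{-j},\qquad\Delta_j\le\delta/K .$$

Fix such $I$, $j$ and $u$. Let $X\sim\mu_I$, and let $\vartheta$ be independent and uniform on $[0,K)$. The law of $X+\vartheta u$ is a mixture of uniform laws on segments of length $K|u|\ge2^{A-j}$.

After convolution with $U_j$, the laws of $X+\lfloor\vartheta\rfloor u$ and $X$ are within $K\Delta_j\le\delta$ of each other. So $X+\vartheta u$ can be coupled with a copy of $X$ to within $2\sqrt m\,2^{-j}\le\delta2^{A-j}$, except with probability $\delta$. Thus $\mu_I$ is $\delta$-flat at scale $2^{-(j-A)}$, and $j-A$ lies in the required range. □

### 3.3 Analysis of stationary laws

Fix an ergodic stationary law $\nu$ of the model chain. We run Algorithm A on $f_0$ with $z_0\sim\nu$ and $\sigma_0=1$. Applying (1) to truncations of $w$ gives $\int w\,d\nu\le C$. By the ergodic theorem, $t^{-1}\log\sigma_t\to-\chi$, with $\chi$ defined from $\nu$ by (5). Again $\chi>0$ by (1).

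To compare nearby starts, define

$$r_t=\min_{0\le i\le t}\frac{\sigma_i}{\sigma_t}\min\bigl(1,\operatorname{dist}(z_i,B)\bigr).$$

**Lemma 6.** *A run from $z_0'$ that uses the same samples, with $\sigma_0'=1$ and $|z_0'-z_0|<r_t\sigma_t$, visits the same faces and makes the same choices up to time $t$. Moreover, when $z_0\sim\nu$ we have $\sup_tE\,r_t^{-\beta}<\infty$ for some $\beta>0$.*

*Proof.* As long as the choices agree, $|z_i'-z_i|=|z_0'-z_0|/\sigma_i<\operatorname{dist}(z_i,B)$. The first claim follows by induction.

Proposition 1 and stationarity give $\nu\{\operatorname{dist}(z,B)\le\varepsilon\}\le C\varepsilon^c$. If $r_t\le\varepsilon<1$, then for some $l\le t$ either

$$\sigma_t/\sigma_{t-l}>\varepsilon^{-1/2}\rho^{l/2}\quad\text{or}\quad\operatorname{dist}(z_{t-l},B)\le\varepsilon^{1/2}\rho^{l/2}.$$

By (1), the first event has probability at most $C\varepsilon^{1/2}\rho^{l/2}$. Summing both bounds over $l$ gives $P(r_t\le\varepsilon)\le C\varepsilon^{2\beta}$ for some $\beta>0$. □

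Consider the linear subspace

$$V=\{e\in\mathbf R^n:\ \|\nu^{he}-\nu\|\to0\text{ as }h\to0\}.$$

Our aim is to show that $V=\mathbf R^n$. The idea is that $x_t=z_0+y_t$ adds a nearly independent vector to the fine digits of $z_0$. That vector has positive entropy, yet stationarity leaves no room for entropy to grow. Hochman [12] uses self-similarity in the same way.

**Proposition 2.** *Suppose that $V\ne\mathbf R^n$. There exists $\kappa'>0$ such that, for every $\delta>0$, there are arbitrarily large $M$ and countable partitions of $\mathbf R^n$ with the following property. Let $I$ be the cell of $z_0$, and let $j$ be independent and uniform on $\{1,\ldots,M\}$. With probability at least $\kappa'$, the conditional law $\nu_I$ is $\delta$-flat at scale $2^{-j}$ along a unit vector of $V^\perp$.*

*Proof.* Use orthonormal coordinates adapted to $V\oplus V^\perp$. Write $z_0=(Z,X)$, and let $\pi$ be the projection onto $V^\perp$.

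Let $\nu^{(k)}$ be the law obtained by resampling $Z$ uniformly in its cube of level $k$. We claim that

$$\|\nu^{(k)}-\nu\|\to0.\tag{8}$$

This holds with $\nu*\psi$ in place of $\nu$, where $\psi$ is a smooth compactly supported density on $V$. Such convolutions approximate $\nu$ in total variation, and resampling does not increase that distance. This proves (8).

By (8), $H([Z]_{i+1}\mid[Z]_i,X)\to\dim V$. Since $H([Z]_k)\le k\dim V+O(1)$, it follows that

$$H([Z]_k)-H([Z]_k\mid X)=o(k).\tag{9}$$

Now let $t\to\infty$. Choose integers $k=\chi t+o(t)$ such that $2^k\sigma_t\to\infty$ in probability, and put $N=Qt$. Let $I$ be the cube of level $k$ that contains $z_0$. Let $\tilde y$ be the displacement after $t$ steps of the run that starts at the lower corner of $I$ and uses the same samples. Put $Y=\pi\tilde y$. Given $I$, the vectors $X$ and $Y$ are independent.

Set $F(j)=H_j(X)$, which is finite because $\int w\,d\nu<\infty$. We estimate the three entropies in Lemma 5.

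*The sum.* By Lemma 6, $P(\tilde y=y_t)\to1$. The difference $\tilde y-y_t$ takes at most $C^t$ values, so its entropy is $o(t)$. Next, $X+\pi y_t=\sigma_t\pi z_t$, and $\pi z_t$ has the law of $X$. The variable $\sigma_t$ takes at most $(t+1)^2$ values, and $E|k+\log\sigma_t|=o(t)$. Therefore

$$H_{k+j}(X+Y)\le F(j)+o(t)\quad\text{for }j\in\{0,N\}.\tag{10}$$

In particular, $H_{k,k+N}(X+Y\mid I)\le F(N)+o(t)$.

*The start.* We have $I=([Z]_k,[X]_k)$. By (9), the mutual information between $I$ and $X$ is at most $F(k)+o(t)$. Since $H_k(X\mid I)=O(1)$, we get

$$H_{k,k+N}(X\mid I)\ge F(k+N)-F(k)-o(t).$$

*The displacement.* The preimage under $\pi$ of a cube of side $2^{-k-N}$ lies within $2^{-Qt}$ of a hyperplane. Proposition 1, applied at the corner of $I$, gives $H_{k+N}(Y\mid I)\ge ct-O(1)$. By (10), $H_k(Y\mid I)\le H_k(X+Y)+O(1)=o(t)$. Hence

$$H_{k,k+N}(Y\mid I)\ge ct-o(t).$$

The function $F$ is Lipschitz, and $k+N=(\chi+Q)t+o(t)$. So there is a sequence of values of $t$ along which $F(k+N)/(k+N)$ tends to $\limsup_jF(j)/j$. Along this sequence,

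$$F(N)+F(k)-F(k+N)\le o(t).$$

The hypotheses of Lemma 5 thus hold along this sequence, with a fixed $c_0$ and with $\varepsilon\to0$. For a fraction at least $\kappa$ of the pairs $(I,j)$ with $k<j\le k+N$, the law $\pi\nu_I$ is $\delta/2$-flat at scale $2^{-j}$.

The law $\nu^{(k)}_I$ is the product of $\pi\nu_I$ and a uniform law in $V$, so it is flat along the same vector. Further, $E\|\nu_I^{(k)}-\nu_I\|=\|\nu^{(k)}-\nu\|\to0$. The result follows with $M=k+N$ and $\kappa'=\kappa Q/(2(\chi+Q))$. □

We now let the algorithm magnify these flat pieces to unit size. Pushing segments forward in this way is a familiar construction in smooth dynamics [16].

**Proposition 3.** *We have $V=\mathbf R^n$.*

*Proof.* Suppose not. Let $T_j$ be the first time at which $\sigma_t\le2^{-j}$. Each $t$ equals $T_j$ for at most $1+\log(1/\gamma)$ values of $j\ge1$, and $P(T_M\le2M/\chi)\to1$. So if $\xi_t\ge0$ are uniformly bounded and $j$ is independent and uniform on $\{1,\ldots,M\}$, then

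$$E\,\xi_{T_j}\le C\sup_tE\,\xi_t+o(1)\quad\text{as }M\to\infty.\tag{11}$$

Fix a large integer $L$. We apply (11) to

$$\xi_t=d_{BL}\Bigl(\frac1L\sum_{i<L}\delta_{z_{t+i}},\ \nu\Bigr),\qquad \hat\xi_t=\frac1L\sum_{i<L}\min(L,r_{t+i}^{-\beta}),$$

where $d_{BL}$ is the bounded Lipschitz metric. By ergodicity, $E\xi_t=E\xi_0\to0$ as $L\to\infty$. By Lemma 6, $E\hat\xi_t\le C$. From here on, $o(1)$ refers to $L\to\infty$.

Use Proposition 2 with $\delta=\frac12\gamma^LL^{-1/\beta}$ and $M$ sufficiently large. The constant $\kappa'$ does not depend on $L$. By Markov's inequality, we can fix one pair $(I,j)$ such that $\nu_I$ is $\delta$-flat at scale $2^{-j}$ along some $e_L\in V^\perp$, and

$$E(\xi_{T_j}\mid I)=o(1),\qquad E(\hat\xi_{T_j}\mid I)\le C.\tag{12}$$

Couple $z_0\sim\nu_I$ with $z_0'$ as in Definition 1. Run from both points with the same samples, and use primes for the second run. Choose $i$ independently and uniformly from $\{0,\ldots,L-1\}$. Put $T=T_j+i$ and $T'=T_j'+i$, and let $\mu_L$ be the law of $z'_{T'}$.

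We have $\sigma_T\ge\gamma^L2^{-j}$. By (12), outside an event of probability $o(1)$ we have $r_T>L^{-1/\beta}$ and

$$|z_0'-z_0|\le\tfrac12L^{-1/\beta}\sigma_T<\tfrac12r_T\sigma_T .$$

Lemma 6 then gives $T'=T$ and $|z_T'-z_T|\le L^{-1/\beta}$. The definition of $r_t$ also gives $r_T'\ge r_T/2$. Using (12) again, we conclude that

$$\mu_L\to\nu\text{ weakly},\qquad P(r'_{T'}<\varepsilon)\le C\varepsilon^\beta+o(1).\tag{13}$$

Now condition on the samples, on $i$, on the segment from which $z_0'$ is drawn, and on the faces visited by the second run up to time $T'$. These data determine the choices. The faces are convex, so the compatible starts form a subsegment. Thus $z'_{T'}$ is conditionally uniform on a segment parallel to $e_L$.

The initial segment has length at least $2^{-j}\ge\sigma'_{T_j'}\ge r'_{T'}\sigma'_{T'}$. By Lemma 6, the final segment therefore has length at least $r'_{T'}$. It follows from (13) that

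$$\|\mu_L^{he_L}-\mu_L\|\le E\min(1,|h|/r'_{T'})\le|h|^{1/2}+C|h|^{\beta/2}+o(1).$$

Along a subsequence, $e_L$ converges to a unit vector $e\in V^\perp$. Total variation distance is lower semicontinuous under weak convergence, so

$$\|\nu^{he}-\nu\|\le|h|^{1/2}+C|h|^{\beta/2}.$$

Hence $e\in V$, which is a contradiction. □

*Proof.* **[Theorem 2]** A stationary law exists by Lemma 4. Every stationary law is a mixture of ergodic ones, and distinct ergodic laws are mutually singular [14]. So it suffices to show that each ergodic law $\nu$ is equivalent to Lebesgue measure.

By Proposition 3, $\nu$ is a total variation limit of its convolutions with smooth densities. It therefore has a density. Let $G$ be the set on which this density is positive.

Every candidate is selected with probability at least $v^\lambda$. Stationarity thus implies $G/d+s\subseteq G$ for all $(d,s)$, up to null sets. Taking $d=1$ shows that $G$ is periodic under the lattice generated by $\mathcal D$. Taking $d=\gamma$ then shows that $\gamma^{-t}G\subseteq G$ for all $t$.

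For any $\varepsilon>0$, the set $G$ fills a proportion $1-\varepsilon$ of some ball, by the Lebesgue density theorem. It then fills that proportion of arbitrarily large balls. Since $G$ is periodic, its complement is null. □

### 3.4 Integer factors

The final theorem shows that Assumption 3 cannot be omitted. Together with Theorem 2, it settles uniqueness for large $\lambda$ whenever the factors are powers of one rational number.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\lambda$ is sufficiently large.*

1. *If $\gamma$ and $\eta$ are integral powers of an integer $\tau\ge2$, the model chain has infinitely many mutually singular atomic stationary laws.*
2. *Let $f(x)=x^2$, $\mathcal D=\{\pm1\}$, $\gamma=1/2$, $\eta=2$ and $\sigma_0=1$. Almost surely,*

$$\liminf_{t\to\infty}\tfrac1t\log\sigma_t\ge-0.6\ \text{ if }x_0\in\mathbf Z[\tfrac12],\qquad\limsup_{t\to\infty}\tfrac1t\log\sigma_t\le-0.9\ \text{ if }x_0\in\tfrac13+\mathbf Z[\tfrac12].$$

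*In the setting of part 2, there is also a residual set of $x_0$ for which neither $t^{-1}\log\sigma_t$ nor $t^{-1}\log|x_t|$ converges almost surely.*

*Proof.* For each prime $q$ not dividing $\tau$, the set $q^{-1}\mathbf Z[1/\tau]^n\setminus\mathbf Z[1/\tau]^n$ is invariant. These sets are disjoint. Start at $z_0=(1/q,0,\ldots,0)$. Then

$$z_t\in(qD_t)^{-1}\mathbf Z^n,\qquad\text{where }D_t=\max_{i\le t}\sigma_t/\sigma_i$$

is a nonnegative power of $\tau$. By (1), $ED_t$ and $E\,w(z_t)$ are bounded. The laws of $z_t$ are therefore concentrated on finite sets, up to an arbitrarily small error that is uniform in $t$. Their Cesàro averages have a limit point in total variation. It is stationary and is carried by the invariant set. This proves the first part.

For the second part, let $h(z)$ be the exponent of 2 in the denominator of $z$. An expansion raises $h$ by at most one, and a step with $d=1$ preserves it. A contraction lowers $h$ if it is positive.

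Group the steps in consecutive pairs. By Lemma 2, at most $h(z_0)+N_t$ pairs of regular steps begin with $h>0$. Consider a pair of regular steps that begins with $h=0$.

- If $x_0\in\mathbf Z[\frac12]$, it begins at $|z|\in\{0,1\}$ and contains exactly one contraction.
- If $x_0\in\frac13+\mathbf Z[\frac12]$, it begins at $|z|\in\{\frac13,\frac23\}$ and contains two contractions.

Put $a=1/2$ in the first case and $a=1$ in the second. For every sequence of choices we obtain

$$|\log\sigma_t+at|\le Cn_t+C_{x_0},\tag{14}$$

with constants independent of $\lambda$. Almost surely $\limsup n_t/t\le\varepsilon_\lambda$. The two rate bounds follow once $C\varepsilon_\lambda<0.1$.

Now fix $t$. For each of the finitely many sequences of $t$ choices, a step that is non-greedy from $x_0$ remains non-greedy from all nearby starts. So (14) holds at time $t$ on a neighborhood of $x_0$. Take expectations, using $En_t\le\varepsilon_\lambda t$.

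Both classes of starts are dense. Hence, for every $T$, there is a dense open set of starts for which $t^{-1}E\log\sigma_t$ is above $-0.6$ at some $t\ge T$ and below $-0.9$ at another. On the intersection of these sets, bounded convergence rules out an almost sure limit of $t^{-1}\log\sigma_t$.

Finally, $|x_t|/(1+|z_t|)\le\sigma_t\le|x_t|+|x_{t-1}|$, and $t^{-1}\log(1+|z_t|)\to0$ almost surely by (1). Convergence of $t^{-1}\log|x_t|$ would thus imply convergence of $t^{-1}\log\sigma_t$. □

## 4 Discussion

Under Assumptions 1–3 and for large $\lambda$, finitely many mutation steps give the conclusion that is usually drawn from a mutation density: one exact rate, from every start. Because all stationary laws are classified, this rate passes from the quadratic model to the objective itself, globally and with probability one. Non-greedy steps are essential to the proof. They may be very rare, but they supply the entropy in Proposition 1.

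The results also bear on the choice of parameters. Halving and doubling is perhaps the most obvious rule for a discrete ES, and by Theorem 3 it preserves arithmetic information about the start forever. Replacing 2 by $3/2$ removes this effect.

Several questions remain. Our argument gives no closed form for $\chi$ and no bound on the time needed for the rate to appear. It requires large $\lambda$, and Lemma 1 uses the symmetry of the pattern. We have not treated irrational factors. Finally, some rational pairs fall under neither Assumption 3 nor Theorem 3 when $n\ge2$. An example is $\gamma=2/3$, $\eta=9/8$, for which $\gamma^2\eta=1/2$ and $\gamma^3\eta=1/3$. Whether the step length shrinks at some prime then depends on how often each factor is selected, and we do not know whether the rate forgets the start.
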